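\documentclass[preprint,11pt]{elsarticle}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Notation}[Theorem]{Notation}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Minimax Estimation of Density Matrices from Categorical Data:
Sharp Rates and Subspace Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the class-normalized density operator of
Bosch-Romeu, Falc\'o and Rodr\'iguez-Gallego can be estimated from labeled
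categorical data. We obtain the minimax error in spectral norm, up to absolute
constants, for all sample sizes, numbers of classes, block sizes and failure
probabilities $\delta\le1/4$, with no positivity assumption on the class
profiles. With $k$ classes, $n$ samples per class and $m$ modalities per
variable, the error at constant confidence has order
$\min\{1,\sqrt{m/(n\log k)}+\sqrt m/n\}$. The plug-in operator has worst-case
error of order $\min\{1,\sqrt{m/n}\}$ for every $k$, and is therefore
suboptimal. An operator with a polynomial bias correction attains the minimax
rate. For blocks of equal size we also obtain the rate in every Ky Fan norm,
including the trace norm. Finally, we prove a stability bound for the spectral
embedding with an improved dependence on the spectral gap, and a matching lower
bound for two-dimensional embeddings.
\end{abstract}

\begin{highlights}
\item Minimax spectral-norm error of the categorical density operator
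\item No positivity assumption and no sample-size condition
\item A bias-corrected operator improves on the plug-in by an unbounded factor
\item Sharp Ky Fan and trace-norm rates for blocks of equal size
\item Subspace stability governed by the gap between square roots of eigenvalues
\end{highlights}

\end{frontmatter}

\section{Introduction}

Categorical datasets with many classes and many modalities usually contain
modalities that are seen rarely, or never, within a given class. These are
troublesome for methods that take square roots of frequencies, because the
square root is not Lipschitz at zero. One such method is the spectral embedding
of Bosch-Romeu, Falc\'o and Rodr\'iguez-Gallego \cite{BFR}. For $q$ categorical
variables with total one-hot dimension $d$, and class profiles
$p_1,\dots,p_k$, its class-normalized version uses the leading eigenvectors of
\[
\rho_\star=\frac1k\Psi\Psi^\top,\qquad
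\Psi=[\sqrt{p_1}\,\cdots\,\sqrt{p_k}]\in\R^{d\times k}.
\]
Let $\widehat\rho_\star$ be the plug-in operator built from at least $n$
samples per class. The main estimate of that paper \cite[Theorem~5.14]{BFR}
assumes $p_y(i)\ge p_{\min}$ and $n\ge2p_{\min}^{-2}\log(4dk/\delta)$. It states
that, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
\|\widehat\rho_\star-\rho_\star\|_2\le
\frac{2\|\Psi\|_2\,\varepsilon_0+\varepsilon_0^2}{k},\qquad
\varepsilon_0=\sqrt{\frac{kd\log(4dk/\delta)}{4p_{\min}n}}.
\end{equation}
Stability of the embedding is then deduced from the Davis--Kahan theorem. Since
$\|\Psi\|_2^2\ge\|\Psi^\top\mathbf 1\|_2^2/d\ge kd\,p_{\min}$, the right-hand
side of \eqref{eq:source} is never smaller than
$d\sqrt{\log(4dk/\delta)/n}$.

Known concentration inequalities already give more. Agrawal \cite{Agrawal}
controls the empirical distribution in relative entropy, and Mourtada
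\cite{Mourtada} controls it in Hellinger distance, both without positivity.
From \cite{Agrawal} one readily gets a plug-in error of order $\sqrt{m/n}$,
where $m=d/q$. This is the best worst-case guarantee that we know to follow
directly from the literature, and we take it as our benchmark. We show that no
better analysis of the plug-in can beat it, but that a different operator does.

Our approach uses polynomial approximation and moment matching, as developed
for nonsmooth scalar functionals in \cite{LNS,CaiLow,JVHW,WuYang} and for the
Hellinger distance between two distributions in \cite{HJW}. The closest rates
occur in learning a population of $k$ binomial parameters from $n$ trials each.
There the Wasserstein errors $1/n$ and $(n\log k)^{-1/2}$ were found by Tian,
Kong and Valiant \cite{TKV} and by Vinayak et al.\ \cite{VKVK}; see also
\cite{HanShiragur}, and \cite{PassN} for two similar regimes in a scalar
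problem. Bias correction for the principal components of transformed counts was
proposed in \cite{KGH}. These works do not give the risk of the matrix
$\rho_\star$. For that, the upper bound must lose no factor depending on $d$.
The lower bound must respect the simplex constraint in every class, even when
$m$ is of order $n^2$ and $k$ is arbitrarily large.

\subsection{Contributions}

\begin{itemize}
\item \textbf{The minimax rate in spectral norm.}
Theorems~\ref{thm:upper} and~\ref{thm:lower} give matching bounds for all
$n,k,q$, all block sizes and all $\delta\le1/4$. For blocks of size $m$ and
$\delta=1/4$, the rate is
\[
\min\Bigl\{1,\ \sqrt{\frac{m}{n\log k}}+\frac{\sqrt m}{n}\Bigr\}.
\]
\item \textbf{Suboptimality of the plug-in.}
For blocks of size $m$, uniform consistency of the plug-in requires $m=o(n)$
(Proposition~\ref{prop:plugin}). The optimal condition is
$m=o(n\min\{n,\log k\})$.
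\item \textbf{All Ky Fan norms.}
For blocks of equal size, the same theorems give the rate for the sum of the
$\ell$ largest singular values of the error, for every $\ell$.
\item \textbf{Subspace stability.}
The eigenvalue gap $\lambda_r-\lambda_{r+1}$ is replaced by
$\sqrt{\lambda_r}-\sqrt{\lambda_{r+1}}$ (Theorem~\ref{thm:subspace}). The
resulting bound is optimal for $r=2$ when all blocks have at least three
modalities (Theorem~\ref{thm:subspace_lower}).
\end{itemize}

\subsection{Paper organization}

Section~\ref{sec:model} fixes the model and defines the rate.
Section~\ref{sec:plugin} treats the plug-in, and
Section~\ref{sec:construction} constructs the corrected operator. Upper bounds
are proved in Section~\ref{sec:upper} and lower bounds in
Section~\ref{sec:lower}. The last two sections describe the scope of the results
and what remains open.

\section{Categorical Sampling Model and Minimax Risk}
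\label{sec:model}

We use the blockwise model of \cite{BFR}, conditionally on the labels.

\begin{Assumption}[Blockwise categorical model]
The set $\{1,\dots,d\}$ is partitioned into blocks $I_1,\dots,I_q$ of sizes
$m_b\ge2$, and there are $k\ge2$ classes. The parameter is any
$\theta\in[0,1]^{d\times k}$ with $\sum_{i\in I_b}\theta_{iy}=1$ for all $b,y$.
For each class $y$ and block $b$ we observe $n\ge1$ draws from
$(\theta_{iy})_{i\in I_b}$, and all draws are independent. The count of modality
$i$ in class $y$ is $F_{iy}$.
\end{Assumption}

Thus $\Psi_{iy}=\sqrt{\theta_{iy}/q}$, and the columns $\psi_y$ of $\Psi$ are
unit vectors. The plug-in $\widehat\rho_\star$ replaces $\theta_{iy}$ by its
empirical frequency. If the classes have unequal sizes, the corrected operator
can be built from $n=n_{\min}$ samples of each.

\begin{Notation}[Norms and constants]
Let $s_1(M)\ge s_2(M)\ge\cdots$ be the singular values of $M$, padded with
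zeros. The Ky Fan norms are $\|M\|_{(\ell)}=\sum_{j\le\ell}s_j(M)$. They range
from the spectral norm $\|M\|_2$ to the trace norm $\|M\|_*$. The eigenvalues of
$\rho_\star$ are $\lambda_1\ge\lambda_2\ge\cdots$. We write
$(n)_l=n(n-1)\cdots(n-l+1)$. The letters $c,C$ denote positive absolute
constants that may change from line to line, and $\asymp$ means equality up to
such constants. Throughout, $0<\delta\le1/4$ and $t=\log(1/\delta)$.
\end{Notation}

\begin{Definition}[Minimax risk and rate]\label{def:rate}
For $1\le\ell\le d$, let $\mathcal R_\ell(\delta)$ be the infimum of all
$\varepsilon$ for which some estimator $\widetilde\rho$ satisfies
\[
\sup_\theta\Pr\nolimits_\theta\bigl(\|\widetilde\rho-\rho_\star\|_{(\ell)}>\varepsilon\bigr)\le\delta .
\]
Put $d_n=\sum_b\min\{m_b,n\}$, $\ell_*=\min\{\ell,k,d_n\}$, and
\[
\beta(x)=\Bigl(\frac1q\sum_{b=1}^q\min\Bigl\{1,\frac{m_b}{nx}\Bigr\}\Bigr)^{1/2},
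\qquad
L_\ell=\min\Bigl\{n,\ \log\Bigl(e+\frac{k\,d_n}{\ell_*d_n+t}\Bigr)\Bigr\}.
\]
The rate is
\[
R_\ell=\min\Bigl\{1,\ \beta(L_\ell)+\sqrt{\frac{t}{kqn}}\Bigr\}.
\]
\end{Definition}

We will use that $L_\ell\ge1$ and
\begin{equation}\label{eq:beta}
\beta(1)^2=\frac{d_n}{qn},\qquad
\beta(x')\le\beta(x)\le\sqrt{x'/x}\;\beta(x')\quad(0<x\le x').
\end{equation}

\section{The Plug-In Operator}
\label{sec:plugin}

Part (i) below is the benchmark, a direct consequence of \cite{Agrawal}. Part
(ii) shows that additional classes do not reduce the bias of the plug-in.

\begin{Proposition}[Error of the plug-in]\label{prop:plugin}
\begin{enumerate}
\item[(i)] For every $\theta$, with probability at least $1-\delta$,
\[
\|\widehat\rho_\star-\rho_\star\|_2\le\tfrac12\|\widehat\rho_\star-\rho_\star\|_*
\le\sqrt{\frac{d-q}{qn}}+\sqrt{\frac{t}{kqn}}.
\]
\item[(ii)] For some $\theta$, one has
$\|\widehat\rho_\star-\rho_\star\|_2\ge\beta(1)/20$ with probability at least $1/2$.
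\end{enumerate}
\end{Proposition}

\begin{proof}
(i) The first inequality holds for any symmetric matrix of trace zero. Let
$V_{by}$ be the relative entropy of the empirical law of block $b$ in class $y$
with respect to the true law. By \cite[Theorem~I.3]{Agrawal},
$\E e^{znV_{by}}\le(1-z)^{-(m_b-1)}$ for $0\le z<1$. Hence
$V=n\sum_{b,y}V_{by}$ satisfies $\E e^{zV}\le e^{\alpha z/(1-z)}$ with
$\alpha=k(d-q)$. The choice $z=\sqrt t/(\sqrt\alpha+\sqrt t)$ gives
$\sqrt V\le\sqrt\alpha+\sqrt t$ with probability at least $1-\delta$.

Unit vectors satisfy $\|uu^\top-vv^\top\|_*\le2\|u-v\|_2$, and probability
vectors satisfy $\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\|p')$. Writing
$\widehat\psi_y$ for the empirical amplitudes, we conclude that
\[
\tfrac12\|\widehat\rho_\star-\rho_\star\|_*
\le\Bigl(\frac1k\sum_y\|\widehat\psi_y-\psi_y\|_2^2\Bigr)^{1/2}
\le\sqrt{\frac{V}{kqn}}.
\]

(ii) Let $S$ contain $\min\{m_b-1,n\}$ modalities of block $b$ other than the
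first, so that $D=|S|\ge d_n/2$. In every class, give each modality of $S$ the
probability $a=1/(100n)$, and put the remaining mass of each block on its first
modality. Let $u$ and $v$ be the unit vectors proportional to the indicators of
the first modalities and of $S$, respectively. Then
$v^\top\rho_\star u\ge0.99\sqrt{aD/q}$. On the other hand,
$0\le v^\top\widehat\rho_\star u\le k^{-1}\sum_yv^\top\widehat\psi_y$. Since
$\sqrt{F_{iy}}\le F_{iy}$, the last expression has mean at most
$0.1\sqrt{aD/q}$. By Markov's inequality, the error is at least
$0.79\sqrt{aD/q}\ge\beta(1)/20$ with probability at least $1/2$.
\end{proof}

\section{Constructing a Bias-Corrected Operator from the Training Set}
\label{sec:construction}

We replace $j\mapsto\sqrt{j/n}$ by a function with smaller bias. Trade-offs
between bias and coefficient size appear in \cite{JVHW,WuYang,VKVK,HanShiragur}.
Here we need the function to be Lipschitz in $\sqrt{j/n}$, with a constant that
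does not depend on $n$. The first step of the proof uses the classical idea of
unbiased estimation from a geometric waiting time \cite{DeGroot}.

\begin{Lemma}[Corrected amplitude lifting]\label{lem:lifting}
There is an absolute constant $C_0\ge1$ with the following property. For all
integers $1\le J\le n$ there is $\varphi=\varphi_{n,J}:\{0,\dots,n\}\to\R$ with
$\varphi(0)=0$ such that, for $K=e^{C_0J}$,
\begin{align}
|\varphi(j)-\varphi(j')|&\le K\bigl|\sqrt{j/n}-\sqrt{j'/n}\bigr|
&&(0\le j,j'\le n),\label{eq:lip}\\
\bigl|\E\varphi(X)-\sqrt p\bigr|&\le C/\sqrt{nJ}
&&(X\sim\mathrm{Bin}(n,p),\ 0\le p\le1).\label{eq:bias}
\end{align}
\end{Lemma}

\begin{proof}
For $n<8$ take $\varphi=0$. For $n\ge8$ we may assume $J\le n/8$, since
replacing a larger $J$ by $\lfloor n/8\rfloor$ only changes $C$. For
\eqref{eq:lip} it suffices to show
$|\varphi(j+1)-\varphi(j)|\le K/(2\sqrt{n(j+1)})$.

Let $\nu=\lceil n/2\rceil$ and $c_l=4^{-l}\binom{2l}{l}\le(l+1)^{-1/2}$. The
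binomial series gives
\begin{equation}\label{eq:series}
\sqrt p=\sum_{l<\nu}c_l\,p(1-p)^l+(1-p)^\nu h(p),\qquad
h(p):=\sum_{l\ge0}c_{\nu+l}\,p(1-p)^l .
\end{equation}

\medskip\noindent\emph{Step 1: the finite sum.}
Let $\mathcal B_j$ be a uniformly random $j$-element subset of
$\{0,\dots,n-1\}$. Put $f(l)=c_l\mathbf 1\{l<\nu\}$, $\varphi_1(0)=0$, and
$\varphi_1(j)=\E f(\min\mathcal B_j)$ for $j\ge1$. The set $\mathcal B_X$ is
distributed as the set of successes in $n$ Bernoulli trials. Hence
$\E\varphi_1(X)$ equals the finite sum in \eqref{eq:series}.

Since $\Pr(\min\mathcal B_j=l)\le j/n$, we have
\[
\varphi_1(j)\le\int_0^\infty\min\Bigl\{1,\frac{j}{nz^2}\Bigr\}\,dz=2\sqrt{j/n}.
\]
Deleting a uniformly random element of $\mathcal B_{j+1}$ produces
$\mathcal B_j$, and it changes the minimum with conditional probability
$1/(j+1)$. As $f$ is nonnegative and nonincreasing,
\begin{equation}\label{eq:phi1}
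0\le\varphi_1(j+1)-\varphi_1(j)\le\frac{\varphi_1(j+1)}{j+1}\le\frac{2}{\sqrt{n(j+1)}}.
\end{equation}

\medskip\noindent\emph{Step 2: approximation of the remainder.}
Summation by parts gives
\[
h(p)=\sum_{l\ge1}(c_{\nu+l-1}-c_{\nu+l})\bigl(1-(1-p)^l\bigr),
\]
and the same formula with $\nu=0$ represents $\sqrt p$. The differences
$c_{l-1}-c_l=c_{l-1}/(2l)$ are positive and decreasing. Therefore $h(0)=0$ and
$|h(p)-h(p')|\le|\sqrt p-\sqrt{p'}|$.

Put $\alpha=8J/n\le1$. The function $z\mapsto h(\alpha z^2)$ is even and
$\sqrt\alpha$-Lipschitz on $[-1,1]$. By Jackson's theorem
\cite{DeVoreLorentz}, it is within $C\sqrt\alpha/J$ of a polynomial of degree at
most $2J$. Taking the even part and subtracting its value at zero, we obtain
\[
Q(p)=\sum_{l=1}^Ja_l(p/\alpha)^l
\quad\text{with}\quad
|Q-h|\le C\sqrt\alpha/J\ \text{ on }[0,\alpha].
\]
By Bernstein's growth inequality \cite{DeVoreLorentz}, a polynomial of degree at
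most $2J$ bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^{2J}\le6^J$ on the
complex unit disc. Cauchy's estimate then gives $|a_l|\le C\sqrt\alpha\,6^J$.
For $p=\alpha v\le1$ with $v\ge1$, it follows that
\[
(1-p)^\nu|Q(p)-h(p)|\le C\sqrt\alpha\,J\,(6ve^{-4v})^J
\le C\sqrt\alpha\,J\,(6e^{-4})^J .
\]
Thus, on all of $[0,1]$,
\begin{equation}\label{eq:remainder}
(1-p)^\nu|Q(p)-h(p)|\le C\sqrt\alpha/J\le C/\sqrt{nJ}.
\end{equation}

\medskip\noindent\emph{Step 3: unbiased estimation of the approximant.}
Since $J+\nu\le n$, we may define
\[
\varphi_2(j)=\sum_{l=1}^Ja_l\,\alpha^{-l}\,\frac{(j)_l\,(n-j)_\nu}{(n)_{l+\nu}}.
\]
Then $\varphi_2(0)=0$ and $\E\varphi_2(X)=(1-p)^\nu Q(p)$. For $l\le J$ we have
\[
\frac{(n-j)_\nu}{(n)_\nu}\le e^{-j/2},\qquad
(n-\nu)_l\ge(n/4)^l,\qquad
\Bigl(\frac{4j}{n\alpha}\Bigr)^l=\Bigl(\frac{j}{2J}\Bigr)^l\le2^Je^{j/4}.
\]
Consequently $|\varphi_2(j)|\le CJ^{3/2}12^Je^{-j/4}/\sqrt n$. Together with
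\eqref{eq:phi1}, this proves \eqref{eq:lip} for $\varphi=\varphi_1+\varphi_2$.
The bound \eqref{eq:bias} follows from \eqref{eq:series} and
\eqref{eq:remainder}.
\end{proof}

The corrected amplitudes are noisier than the empirical ones. We therefore
multiply two independent copies, a standard way to keep the variance of a factor
from biasing a product.

\begin{Definition}[Bias-corrected operator]\label{def:estimator}
Fix $\ell$ and $\delta$. If $R_\ell=1$, set $\widetilde\rho_\ell=I/d$.
Otherwise $n\ge2$, and we put
\[
n'=\lfloor n/2\rfloor,\qquad J=\lceil L_\ell/(8C_0)\rceil\le n'.
\]
Let $F^{(1)},F^{(2)}$ be the count matrices of two disjoint subsamples with $n'$
observations per class. Call block $b$ \emph{retained} if $m_b\le nJ$. For
$j=1,2$, let
\[
(\Phi_j)_{iy}=q^{-1/2}\,\varphi_{n',J}\bigl(F^{(j)}_{iy}\bigr)
\]
if $i$ lies in a retained block, and $(\Phi_j)_{iy}=0$ otherwise. Define
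\[
\widetilde\rho_\ell=\frac1{2k}\bigl(\Phi_1\Phi_2^\top+\Phi_2\Phi_1^\top\bigr).
\]
\end{Definition}

\begin{Remark}[Rank and positivity]
When $R_\ell<1$, the operator has rank at most $2k$ and is given in factored
form. It need not be positive semidefinite or have unit trace. Replacing it by a
nearest density matrix in $\|\cdot\|_{(\ell)}$ at most doubles its error in that
norm.
\end{Remark}

\section{Theoretical Analysis of the Bias-Corrected Operator}
\label{sec:upper}

\subsection{Concentration of the corrected amplitudes}

\begin{Lemma}[Sub-Gaussian amplitudes]\label{lem:subgaussian}
Let $(X_i)$ be multinomial with $n$ trials, and let $\varphi$ satisfy
\eqref{eq:lip}. For every real vector $v$,
\[
\E\exp\Bigl(\sum_iv_i\bigl(\varphi(X_i)-\E\varphi(X_i)\bigr)\Bigr)
\le\exp\bigl(CK^2\|v\|_2^2/n\bigr).
\]
\end{Lemma}

\begin{proof}
Let $X\sim\mathrm{Bin}(n,p)$. The binary relative entropy of $p'$ with respect to
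$p$ is at least $(\sqrt{p'}-\sqrt p)^2$, so Chernoff's bound gives
$\Pr(|\sqrt X-\sqrt{np}|\ge u)\le2e^{-u^2}$. Suppose that
$|f(j)-f(j')|\le\Lambda|\sqrt j-\sqrt{j'}|$, and let $X'$ be an independent copy
of $X$. Then $f(X)-f(X')$ is symmetric and exceeds $2\Lambda u$ in modulus with
probability at most $4e^{-u^2}$. Hence
\begin{equation}\label{eq:scalar}
\E e^{f(X)-\E f(X)}\le\E e^{f(X)-f(X')}\le e^{C\Lambda^2}.
\end{equation}

Write $v_i\varphi=f_i^+-f_i^-$, where
$f_i^\pm(j)=\frac12\bigl(K|v_i|\sqrt{j/n}\pm v_i\varphi(j)\bigr)$. Both functions
are nondecreasing and admit $\Lambda=K|v_i|/\sqrt n$. By the Cauchy--Schwarz
inequality, it suffices to bound
$\E\exp\bigl(\pm2\sum_i(f_i^\pm(X_i)-\E f_i^\pm(X_i))\bigr)$ for each sign.
Multinomial counts are negatively associated \cite{JoagDev}. In particular,
$\E\prod_ig_i(X_i)\le\prod_i\E g_i(X_i)$ for nonnegative functions $g_i$ that
are all nondecreasing or all nonincreasing. Now apply \eqref{eq:scalar} to each
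factor.
\end{proof}

The next lemma is the usual covering argument \cite{Vershynin}, written for Ky
Fan norms.

\begin{Lemma}[From linear forms to matrix norms]\label{lem:net}
Let $\Xi\in\R^{p\times k}$ be random, with
$\E e^{\langle W,\Xi\rangle}\le e^{\sigma^2\|W\|_F^2}$ for all $W$. Let
$B\in\R^{k\times p'}$ be fixed and $u>0$. With probability at least $1-e^{-u}$,
\[
\|\Xi B\|_{(\ell)}\le
C\sigma\min\bigl\{\|B\|_F,\sqrt\ell\,\|B\|_2\bigr\}\sqrt{\ell(p+p')+u}.
\]
\end{Lemma}

\begin{proof}
The norm is the maximum of
$\tr(U^\top\Xi BV)=\langle UV^\top B^\top,\Xi\rangle$ over the spectral-norm
unit balls of $\R^{p\times\ell}$ and $\R^{p'\times\ell}$. These balls have
$1/4$-nets of sizes at most $9^{p\ell}$ and $9^{p'\ell}$, and the maximum over
the nets is at least half the norm. Moreover,
$\|UV^\top B^\top\|_F\le\min\{\|B\|_F,\sqrt\ell\|B\|_2\}$. Chernoff's bound and a
union bound complete the proof.
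\end{proof}

\subsection{A perturbation bound without positivity}

\begin{Theorem}[High-probability bound for the corrected operator]\label{thm:upper}
For all block sizes, all $1\le\ell\le d$ and every $\theta$, with probability at
least $1-\delta$,
\[
\|\widetilde\rho_\ell-\rho_\star\|_{(\ell)}\le CR_\ell .
\]
\end{Theorem}

\begin{proof}
Write $L=L_\ell$, $R=R_\ell$ and $K=e^{C_0J}$. Two density matrices differ by at
most $2$ in trace norm, so we may assume $R<1$. Put $\Phi=\E\Phi_1=\E\Phi_2$ and
$\Xi_j=\Phi_j-\Phi$.

\medskip\noindent\emph{Step 1: bias.}
By \eqref{eq:bias}, a retained block contributes at most $Cm_b/(qnJ)$ to the
squared norm of a column of $\Phi-\Psi$. Any other block contributes $1/q$. By
\eqref{eq:beta},
\begin{equation}\label{eq:factor_bias}
k^{-1/2}\|\Phi-\Psi\|_F\le C\beta(J)\le CR .
\end{equation}
Since $\|\Psi\|_F=\sqrt k$, we obtain
\[
\|k^{-1}\Phi\Phi^\top-\rho_\star\|_*
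\le k^{-1}\|\Phi-\Psi\|_F\bigl(\|\Phi\|_F+\|\Psi\|_F\bigr)\le CR .
\]

\medskip\noindent\emph{Step 2: fluctuations.}
The matrices $\Phi,\Phi_j,\Xi_j$ are supported on the rows of the retained
blocks, whose number is $d'\le Jd_n$. By Lemma~\ref{lem:subgaussian} and the
independence of blocks and classes, each $\Xi_j$ satisfies the hypothesis of
Lemma~\ref{lem:net} with $\sigma=CK/\sqrt{qn}$. By \eqref{eq:lip} and
$\varphi(0)=0$, every column of $\Phi_j$ has norm at most $K$. Hence
$\|\Phi_j\|_F$ and $\|\Phi\|_F$ are at most $K\sqrt k$.

We have $\Phi_1\Phi_2^\top-\Phi\Phi^\top=\Xi_1\Phi_2^\top+\Phi\Xi_2^\top$. Each
term on the right has rank at most $\min\{k,d'\}$, so in its norm we may replace
$\ell$ by $\min\{\ell,k,d'\}\le J\ell_*$. Apply Lemma~\ref{lem:net} to
$\Xi_1\Phi_2^\top$, conditionally on $\Phi_2$, and to $\Xi_2\Phi^\top$. With
probability at least $1-\delta$,
\[
\|\widetilde\rho_\ell-k^{-1}\Phi\Phi^\top\|_{(\ell)}\le CJK^2\zeta,
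\qquad \zeta^2:=\frac{\ell_*d_n+t}{kqn}.
\]

\medskip\noindent\emph{Step 3: the choice of degree.}
Since $J\le2L$, it remains to prove
\begin{equation}\label{eq:degree}
LK^2\zeta\le CR .
\end{equation}
Let $\chi=kd_n/(\ell_*d_n+t)$. By \eqref{eq:beta},
$\zeta^2=\beta(1)^2/\chi\le LR^2/\chi$. If $\chi\ge1$, then $e^L\le4\chi$. If
$\chi<1$, then $L<2$, and $\ell_*\le k$ gives
$\zeta^2\le\beta(1)^2+t/(kqn)\le2R^2$. In both cases $\zeta^2\le CLe^{-L}R^2$.
The choice of $J$ gives $K^2\le Ce^{L/4}$. Thus
$LK^2\zeta\le CL^{3/2}e^{-L/4}R\le CR$.
\end{proof}

\subsection{Subspace stability}

\begin{Lemma}[Wedin's $\sin\Theta$ bound]\label{lem:wedin}
Let $Z,Z'$ have the same size, and let $\gamma=s_r(Z)-s_{r+1}(Z)>0$. The
orthogonal projectors onto their leading $r$-dimensional left singular subspaces
differ by at most $2\|Z-Z'\|_2/\gamma$ in spectral norm. The same holds for the
right singular subspaces.
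\end{Lemma}

\begin{proof}
The claim is trivial if $\|Z-Z'\|_2\ge\gamma/2$. Otherwise Weyl's inequality gives
$s_r(Z)-s_{r+1}(Z')\ge\gamma/2$, and Wedin's theorem \cite{Wedin} bounds both
distances by $\|Z-Z'\|_2/(s_r(Z)-s_{r+1}(Z'))$.
\end{proof}

Let $P_r$ and $\widetilde P_r$ be the projectors onto leading $r$-dimensional
eigenspaces of $\rho_\star$ and $\widetilde\rho_1$. Their distance in spectral
norm is the sine of the largest principal angle.

\begin{Theorem}[Stability of the corrected embedding]\label{thm:subspace}
For every $\theta$, with probability at least $1-\delta$, simultaneously for all
$r<d$ with $\lambda_r>\lambda_{r+1}$,
\[
\|\widetilde P_r-P_r\|_2
\le\frac{CR_1}{\sqrt{\lambda_r}-\sqrt{\lambda_{r+1}}}
\le\frac{2C\sqrt{\lambda_r}\,R_1}{\lambda_r-\lambda_{r+1}} .
\]
\end{Theorem}

\begin{proof}
We may assume $R=R_1<1$, and we keep the notation of the previous theorem with
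$\ell=1$. Put $\eta=\sigma\sqrt{(d'+t)/k}\le CK\sqrt L\,\zeta$. We also have
$\sigma\le CK\beta(1)\le CK\sqrt L\,R$. By \eqref{eq:degree}, $\eta\le CR$ and
$\eta\sigma\le CR^2$.

Let the columns of $V$ be an orthonormal basis of the row space of $\Phi$; there
are at most $d'$ of them. Apply Lemma~\ref{lem:net} four times, the last time
conditionally on $\Xi_2$. With probability at least $1-\delta$,
\begin{gather*}
\|\Xi_1V\|_2,\ \|\Xi_2V\|_2\le C\sqrt k\,\eta,\qquad
\|\Xi_2\|_2\le C\sqrt k\,(\eta+\sigma),\\
\|\Xi_1\Xi_2^\top\|_2\le C\sqrt k\,\eta\,\|\Xi_2\|_2 .
\end{gather*}
Define
\[
B=\frac{(\Xi_1+\Xi_2)VV^\top}{2\sqrt k},\qquad
\Gamma=\frac{\Phi}{\sqrt k}+B,\qquad
H=\frac{\Xi_1\Xi_2^\top+\Xi_2\Xi_1^\top}{2k}-BB^\top .
\]
On the above event, $\|B\|_2\le CR$ and $\|H\|_2\le CR^2$. Since
$VV^\top\Phi^\top=\Phi^\top$, we have $\widetilde\rho_1=\Gamma\Gamma^\top+H$.
Therefore
\[
\widetilde\rho_1+\|H\|_2I=Z'Z'^\top,\qquad
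Z'=\bigl[\,\Gamma\ \ (H+\|H\|_2I)^{1/2}\,\bigr].
\]
The shift does not change eigenspaces. Also $\rho_\star=ZZ^\top$ for
$Z=[\,k^{-1/2}\Psi\ \ 0\,]$, and $\|Z'-Z\|_2\le CR$ by \eqref{eq:factor_bias}.
Lemma~\ref{lem:wedin} gives the result.
\end{proof}

This gains a factor of order $\sqrt{\lambda_r}\le r^{-1/2}$ over the combination
of Theorem~\ref{thm:upper} with the Davis--Kahan theorem.

\section{Minimax Lower Bounds}
\label{sec:lower}

\subsection{Two measures with matching moments}

Fix $A=2\cdot10^6$. The next construction adapts the dual polynomial for the OR
function of \v{S}palek \cite{Spalek} and of Bun and Thaler \cite{BunThaler}. The
decay of such objects was used to handle a constraint on total mass in
\cite{BKT}.

\begin{Lemma}[Moment matching with an exponential tail]\label{lem:measures}
For every integer $J\ge1$ there are finitely supported probability measures
$\mu_\tau$ on $\{\tau\}\cup[A/2,AJ^2]$, for $\tau\in\{0,1\}$, whose moments of
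orders $0,\dots,J$ agree and which satisfy
\[
\int x\,e^{x/(2AJ)}\,d\mu_\tau(x)\le24 .
\]
\end{Lemma}

\begin{proof}
Let $\omega(x)=x(1-x)(1-2x/A)\prod_{j=1}^J\bigl(1-x/(Aj^2)\bigr)$, and give each
of its $J+3$ simple roots the mass $1/\omega'(x)$. By Lagrange interpolation,
this signed measure annihilates polynomials of degree at most $J+1$. We have
$\omega'(0)=1$ and $\omega'(1)<0$. Its positive and negative parts thus have a
common mass of at least $1$. Normalize them to obtain $\mu_0$ and $\mu_1$.

At the remaining roots,
\begin{align*}
|\omega'(A/2)|&=(A/2-1)\prod_{j=1}^J\Bigl(1-\frac1{2j^2}\Bigr)\ge\frac A{16},\\
|\omega'(Aj^2)|&=(Aj^2-1)(2j^2-1)\frac{(J-j)!\,(J+j)!}{2\,(J!)^2}
\ge\frac{Aj^4}{4}\,e^{j^2/(2J)} .
\end{align*}
The last inequality uses
$\frac{(J!)^2}{(J-j)!(J+j)!}=\prod_{i=1}^j\bigl(1-\frac{2i-1}{J+i}\bigr)\le e^{-j^2/(2J)}$.
Hence every root $x>1$ has mass at most $6Ax^{-2}e^{-x/(2AJ)}$. These roots
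contribute at most $6(2+\pi^2/6)<22$ to the integral, and the root $1$
contributes less than $2$.
\end{proof}

\subsection{Estimating the amplitudes of rare modalities}

All our lower bounds reduce to one local problem.

\begin{Definition}[Designs]\label{def:design}
A \emph{design} consists of a parameter $\theta^0$ with amplitude matrix
$\Psi^0$, a set $S$ of $D$ \emph{rare} modalities whose rows in $\theta^0$
vanish, and $G\le D$ disjoint sets of classes $Y_1,\dots,Y_G$ of a common size
$\kappa\ge1$. Put $Y=\bigcup_gY_g$ and $N=G\kappa D$.

Let $\mathcal P(\varepsilon)$ be the set of parameters that agree with
$\theta^0$ on the classes outside $Y$ and satisfy
$\|\Psi-\Psi^0\|_F\le10\varepsilon\sqrt k$. Define $T=T(\theta)\in\R^{S\times G}$ by
\[
T_{ig}=\frac1\kappa\sum_{y\in Y_g}\Psi_{iy}.
\]
The design is \emph{hard at scale} $\varepsilon>0$ if, for every estimator
$\widehat T$, some $\theta\in\mathcal P(\varepsilon)$ satisfies
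\[
\Pr\nolimits_\theta\bigl(\|\widehat T-T\|_*\ge c_*G\varepsilon\bigr)>\delta .
\]
Here $c_*\le1/3$ is an absolute constant, fixed in the next proof.
\end{Definition}

We compare mixtures with matching moments, as in \cite{LNS,CaiLow,WuYang}.
Normalizing independent weights to a probability vector would destroy the
matching. To restore it, we tilt the prior by the $n$-th power of the
normalizing factor. This is akin to viewing multinomial counts as conditioned
Poisson counts.

\begin{Proposition}[Hard designs]\label{prop:hard}
\begin{enumerate}
\item[(i)] Let $J\ge1$ be an integer with $|S\cap I_b|\le nJ$ for all $b$ and
$t\le N/(AJ)$. Suppose that $J\ge n$ or $e^J\ge N/(GD+t)$. Then the design is
hard whenever $\varepsilon^2\le D/(100AqnJ)$.
\item[(ii)] If $G=1$ and $S$ meets every block, then the design is hard whenever
$\varepsilon^2\le\min\{1,t/(4kqn)\}$.
\end{enumerate}
\end{Proposition}

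\begin{proof}
For $a>0$ and $x\in[0,\infty)^{S\times Y}$, extended by zero, define
\[
u_{by}=a\sum_{i\in I_b}x_{iy},\qquad
\theta^x_{iy}=\frac{\theta^0_{iy}+ax_{iy}}{1+u_{by}}\quad(i\in I_b).
\]
The amplitude matrix of $\theta^x$ satisfies
\begin{equation}\label{eq:local}
\|\Psi-\Psi^0\|_F^2=\frac2q\sum_{b,y}\bigl(1-(1+u_{by})^{-1/2}\bigr)
\le\frac aq\sum_{i,y}x_{iy}.
\end{equation}

We first prove (i). Take $a=q\varepsilon^2/D\le1/(100AnJ)$. For
$\tau\in\{0,1\}^{S\times G}$ and $y\in Y_g$, write $\tau(i,y)=\tau_{ig}$. Draw
$(\tau,x)$ with probability proportional to
\begin{equation}\label{eq:prior}
\prod_{b,y}(1+u_{by})^n\prod_{i\in S,\,y\in Y}\mu_{\tau(i,y)}(\{x_{iy}\}),
\end{equation}
and then draw the data from $\theta^x$.

\medskip\noindent\emph{Step 1: typical parameters.}
Call $x$ \emph{typical} if $\sum x_{iy}\le100N$. The tilt in \eqref{eq:prior}
lies between $1$ and $\exp(na\sum x_{iy})$. Given $\tau$, the latter therefore
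bounds the density of $x$ with respect to the product measure. Put
$z=1/(4AJ)\ge na$. Lemma~\ref{lem:measures} and the inequality $e^v\le1+ve^v$
give $\int e^{2zx}d\mu_j\le1+48z$ for $j=0,1$. Hence
\begin{equation}\label{eq:atypical}
\Pr(x\text{ is not typical})\le e^{-100zN}(1+48z)^N\le e^{-13N/(AJ)}\le\delta^{13}.
\end{equation}

Let $x$ be typical. Then $\theta^x\in\mathcal P(\varepsilon)$ by
\eqref{eq:local}. Either $x_{iy}=\tau(i,y)$ or $x_{iy}\ge A/2$, so
$|\sqrt{x_{iy}}-\tau(i,y)|\le10^{-3}x_{iy}$. Thus, for $i\in S\cap I_b$ and
$y\in Y$,
\[
\bigl|\sqrt{q/a}\,\Psi_{iy}-\tau(i,y)\bigr|\le10^{-3}x_{iy}+u_{by}/2 .
\]
Summing, and using $a|S\cap I_b|\le1/(100A)$, we get
\begin{equation}\label{eq:l1}
\sum_{i,g}\bigl|\sqrt{q/a}\,T_{ig}-\tau_{ig}\bigr|\le GD/8 .
\end{equation}

\medskip\noindent\emph{Step 2: hidden bits.}
Let $M_j(l)$ be the $l$-th moment of $\mu_j$, with $M_j(0)=1$. The tilt cancels
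the denominators in the likelihood of $\theta^x$. After summing over $x$, the
posterior mass of $\tau$ is therefore proportional to
\[
\prod_{i,g}\ \prod_{y\in Y_g}M_{\tau_{ig}}(F_{iy}).
\]
Call $(i,g)$ \emph{hidden} if $F_{iy}\le J$ for all $y\in Y_g$. Given the data,
the bits $\tau_{ig}$ are independent, and the hidden ones are uniform.

Let $\mathcal H$ be the event that at least $GD/2$ pairs are hidden. We claim that
\begin{equation}\label{eq:hidden}
\Pr(\mathcal H)\ge\delta^{1/25}.
\end{equation}
Put $f_{by}=\sum_{i\in S\cap I_b}F_{iy}$. Given $\tau$, the $N$ counts
$(F_{iy})_{i\in S,y\in Y}$ have joint mass proportional to
\[
\prod_{b,\,y\in Y}(n)_{f_{by}}\prod_{i\in S,\,y\in Y}
\frac{a^{F_{iy}}M_{\tau(i,y)}(F_{iy})}{F_{iy}!}.
\]
Raising one count from $0$ to $l>J$ multiplies this mass by at most
\[
\frac{(naAJ^2)^l}{l!}\le\frac{(J/100)^l}{l!}\le(e/100)^l .
\]
So, conditionally on $\tau$ and the other $N-1$ counts, each count exceeds $J$
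with probability at most $\eta$. Here $\eta=e^{-J}/100$ if $J<n$, and $\eta=0$ if
$J\ge n$. By hypothesis, $N\eta\le(GD+t)/100$.

If $t\ge GD$, all pairs are hidden with probability at least
$(1-\eta)^N\ge e^{-2N\eta}\ge e^{-t/25}$. If $t<GD$, the expected number of pairs
that are not hidden is at most $GD/50$. Markov's inequality then gives
$\Pr(\mathcal H)\ge0.96\ge4^{-1/25}$. This proves \eqref{eq:hidden}.

\medskip\noindent\emph{Step 3: flipping the hidden bits.}
Fix an estimator $\widehat T$ and condition on data in $\mathcal H$. Obtain
$\tau'$ from $\tau$ by flipping all hidden bits. Then $\tau'$ has the same
conditional law as $\tau$. The matrix $\Sigma=\tau-\tau'$ has independent uniform
signs at the hidden positions and zeros elsewhere. By Lemma~\ref{lem:net} and
$G\le D$, there is an absolute constant $C_1$ such that
$\|\Sigma\|_2\le C_1\sqrt D$ with conditional probability at least $0.9$. Set
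$c_*=\min\{1/3,1/(8C_1)\}$.

Say that $\tau$ is \emph{fitted} if some matrix $T$ satisfying \eqref{eq:l1} has
$\|\widehat T-T\|_*<c_*G\varepsilon$. Suppose that $\tau$ and $\tau'$ are fitted
by $T$ and $T'$, and that $\|\Sigma\|_2\le C_1\sqrt D$. Then
\[
\|T-T'\|_*\ge\frac{\langle T-T',\Sigma\rangle}{C_1\sqrt D}
\ge\sqrt{\frac aq}\;\frac{GD/2-GD/4}{C_1\sqrt D}=\frac{G\varepsilon}{4C_1},
\]
which contradicts the triangle inequality. Hence $\tau$ is not fitted with
conditional probability at least $0.45$. By \eqref{eq:atypical}--\eqref{eq:hidden},
\[
\Pr\bigl(x\text{ is typical and }\|\widehat T-T(\theta^x)\|_*\ge c_*G\varepsilon\bigr)
\ge0.45\,\delta^{1/25}-\delta^{13}>\delta .
\]
Some typical $x$ therefore has conditional failure probability above $\delta$.
This proves (i).

\medskip\noindent\emph{Step 4: proof of (ii).}
Take $a=\varepsilon^2$. For each $y\in Y$, let $x_{iy}=1$ at one fixed rare
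modality per block, and $x_{iy}=0$ elsewhere. By \eqref{eq:local}, both
$\theta^0$ and $\theta^x$ belong to $\mathcal P(\varepsilon)$. Their targets $T$
are at distance $\sqrt{a/(1+a)}>2c_*\varepsilon$, so $\widehat T$ always misses
one of them by at least $c_*\varepsilon$. One of these two events has probability
at least $1/2$ under $\theta^0$. As measures,
\[
\Pr\nolimits_{\theta^x}\ge(1+a)^{-\kappa qn}\Pr\nolimits_{\theta^0}
\ge\delta^{1/4}\Pr\nolimits_{\theta^0}.
\]
One of the two parameters thus has failure probability at least
$\delta^{1/4}/2>\delta$.
\end{proof}

\begin{Corollary}[Hardness at the rate $R_\ell$]\label{cor:hard}
Let $J=\lceil8L_\ell\rceil$, and consider a design with
\[
G\ge\frac{\ell_*}{20},\qquad G\kappa\ge\frac k3,\qquad
\max_b|S\cap I_b|\le nJ,\qquad D\ge\frac15\sum_b\min\{m_b,nJ\}.
\]
Either it is hard at every scale $\varepsilon\le c\beta(L_\ell)$, or
$\beta(L_\ell)\le C\sqrt{t/(kqn)}$. If moreover $G=1$ and $S$ meets every block,
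then it is hard at every scale $\varepsilon\le cR_\ell$.
\end{Corollary}

\begin{proof}
Write $L=L_\ell$. If $L=n$, then $J\ge n$. Otherwise, since $D\le Jd_n$,
\[
\frac{N}{GD+t}\le\frac{kD}{GD+t}\le\frac{20J\,kd_n}{\ell_*d_n+t}\le20Je^L\le e^J .
\]
The last step uses $J\le e^{J/2}$ and $20e^L\le e^{4L}$. By \eqref{eq:beta} and
$J\le9L$, we also have $D/(qnJ)\ge\beta(L)^2/45$. If $t\le N/(AJ)$,
Proposition~\ref{prop:hard}(i) gives the first alternative. If not, then
$t/(kqn)\ge D/(3AqnJ)$, which gives the second. The final assertion follows by
combining these alternatives with Proposition~\ref{prop:hard}(ii).
\end{proof}

\subsection{The minimax rate for the density operator}

\begin{Theorem}[Minimax rate]\label{thm:lower}
For all $n\ge1$, $k\ge2$, $q\ge1$, $m_1,\dots,m_q\ge2$ and $0<\delta\le1/4$,
\[
\mathcal R_1(\delta)\asymp R_1 .
\]
If $m_1=\dots=m_q=m$, then $\mathcal R_\ell(\delta)\asymp R_\ell$ for every
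$1\le\ell\le d$.
\end{Theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds. For the lower bounds, let $\Pi$
denote restriction to the rows in $S$, and let $J$ be as in
Corollary~\ref{cor:hard}.

\medskip\noindent\emph{Step 1: reduction to a design.}
Consider a design with $G\le\ell$ and $G\kappa\ge k/3$. Suppose that some
$V\in\R^{d\times G}$ satisfies
\begin{equation}\label{eq:dual}
\|V\|_2\le3,\qquad V^\top\psi^0_y=\mathbf e_g\quad(y\in Y_g).
\end{equation}
For $\theta\in\mathcal P(\varepsilon)$, put $\Delta=\Psi-\Psi^0$. We have
$\Pi\Psi^0=0$, and the columns of $\Delta$ outside $Y$ vanish. Hence
\[
\Pi\rho_\star V=\frac\kappa k\,T+\frac1k\,\Pi\Delta\Delta^\top V,
\]
and the last term has trace norm at most $300\varepsilon^2$. Given any estimator
$\widetilde\rho$, set $\widehat T=(k/\kappa)\Pi\widetilde\rho\,V$. Since $V$ has
at most $\ell$ columns,
\[
\|\widehat T-T\|_*\le3G\bigl(3\|\widetilde\rho-\rho_\star\|_{(\ell)}+300\varepsilon^2\bigr).
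\]
Hardness at a scale $\varepsilon\le c_*/1800$ therefore implies
$\mathcal R_\ell(\delta)\ge c_*\varepsilon/18$.

\medskip\noindent\emph{Step 2: the spectral norm.}
Let $\theta^0$ put all the mass of each block on its first modality, in every
class. Let $S$ contain $\min\{m_b-1,nJ\}$ other modalities of block $b$. Take
$G=1$, $\kappa=k$ and $V=\psi^0_1$. Corollary~\ref{cor:hard} and Step~1 give
$\mathcal R_1(\delta)\ge cR_1$.

\medskip\noindent\emph{Step 3: Ky Fan norms.}
Assume that all blocks have size $m$. We always have
$\mathcal R_\ell(\delta)\ge\mathcal R_1(\delta)\ge cR_1$. If $\ell_*<10$, then
$L_1\le L_\ell+\log10\le4L_\ell$, so $R_\ell\le2R_1$ and we are done. Otherwise
$d\ge10$, and we put $G=\lfloor\ell_*/10\rfloor$ and $\kappa=\lfloor k/G\rfloor$.

We choose $q'$ \emph{label blocks}, each containing $2h$ modalities $(b,j,\pm)$,
$1\le j\le h$, that lie outside $S$:
\begin{itemize}
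\item If $m\ge3$, let $h=\lfloor m/3\rfloor$ and let $q'$ be the largest power of
two not exceeding $q$. Let $S$ contain $\min\{h,nJ\}$ modalities of every block.
\item If $m=2$, let $h=1$ and let $q'$ be the largest power of two not exceeding
$q/2$. Let $S$ contain one modality of each of the other $q-q'$ blocks.
\end{itemize}
In both cases,
\[
q'\ge q/4,\qquad hq'\ge d/10\ge G,\qquad D\ge\tfrac15q\min\{m,nJ\}\ge G .
\]
Let $H$ be a $q'\times q'$ Hadamard matrix, and assign distinct pairs
$(j_g,l_g)\in\{1,\dots,h\}\times\{1,\dots,q'\}$ to the groups. For $y\in Y_g$,
let $\theta^0$ put the mass of label block $b$ on $(b,j_g,H_{l_gb})$. For every
other block and class, put the mass on any modality outside $S$. The vectors
\[
v_g=\frac{\sqrt q}{q'}\sum_{b=1}^{q'}H_{l_gb}
\bigl(\mathbf e_{(b,j_g,+)}-\mathbf e_{(b,j_g,-)}\bigr)
\]
are orthogonal and have squared norm $2q/q'\le8$. They satisfy
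$v_g^\top\psi_y^0=\mathbf 1\{g=g'\}$ for $y\in Y_{g'}$. So
$V=[v_1\,\cdots\,v_G]$ satisfies \eqref{eq:dual}.

By Corollary~\ref{cor:hard} and Step~1, either
$\mathcal R_\ell(\delta)\ge c\beta(L_\ell)$ or
$\beta(L_\ell)\le C\sqrt{t/(kqn)}$. Step~2 gives
$\mathcal R_\ell(\delta)\ge c\min\{1,\sqrt{t/(kqn)}\}$. In either case
$\mathcal R_\ell(\delta)\ge cR_\ell$.
\end{proof}

\begin{Corollary}[Equal blocks at constant confidence]
If all blocks have size $m$, then
\[
\mathcal R_1(1/4)\asymp\min\Bigl\{1,\ \sqrt{\frac m{n\log k}}+\frac{\sqrt m}{n}\Bigr\}.
\]
If also $m\le n$, the trace-norm risk satisfies
\[
\mathcal R_d(1/4)\asymp\sqrt{\frac m{n\log(e+k/d)}}+\frac{\sqrt m}{n}.
\]
\end{Corollary}

\begin{proof}
For $t=\log4$ we have $L_\ell\asymp\min\{n,\log(e+k/\ell_*)\}$ and
$t/(kqn)\le C/(nL_\ell)\le C\beta(L_\ell)^2$. If $m\le n$, then $d_n=d$. Now apply
Theorem~\ref{thm:lower}.
\end{proof}

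\subsection{Optimality of the subspace bound}

\begin{Theorem}[Lower bound for two-dimensional embeddings]\label{thm:subspace_lower}
Assume that $m_b\ge3$ for all $b$, and let $0<\gamma\le1/5$. For every estimator
$\widehat P$ there is a parameter $\theta$ with
$\sqrt{\lambda_2}-\sqrt{\lambda_3}\ge\gamma$ and
\[
\Pr\nolimits_\theta\bigl(\|\widehat P-P_2\|_2\ge c\min\{1,R_1/\gamma\}\bigr)>\delta .
\]
\end{Theorem}

\begin{proof}
Let $u$ and $w$ be the unit vectors proportional to the indicators of the first
and of the second modalities of the blocks. Put $\xi=\sqrt{1-25\gamma^2}$. Take
$G=1$ and $\kappa=\lfloor k/2\rfloor$. Let $\psi^0_y=\xi u+5\gamma w$ for
$y\in Y$, and $\psi^0_y=u$ otherwise. Let $S$ contain $\min\{m_b-2,nJ\}$ further
modalities of block $b$, where $J=\lceil8L_1\rceil$. By
Corollary~\ref{cor:hard}, this design is hard at scale
\[
\varepsilon=\min\{cR_1,\ c_*\gamma/900\}.
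\]

Put $Z^0=\Psi^0/\sqrt k$. The matrix $Z^0Z^{0\top}$ has rank two and trace one.
The product of its nonzero eigenvalues is
$25\gamma^2\frac\kappa k(1-\frac\kappa k)\ge4\gamma^2$, so $s_2(Z^0)\ge2\gamma$.
For $\theta\in\mathcal P(\varepsilon)$, write $Z=\Psi/\sqrt k=Z^0+E$, where
$\|E\|_2\le10\varepsilon$. By Weyl's inequality, $s_3(Z)\le10\varepsilon$ and
$s_2(Z)-s_3(Z)\ge\gamma$. Thus $\theta$ has the required gap.

Let $P=P_2$ and $Q$ be the leading rank-two left and right singular projectors of
$Z$, and let $P^0,Q^0$ be those of $Z^0$. By Lemma~\ref{lem:wedin}, both
$\|P-P^0\|_2$ and $\|Q-Q^0\|_2$ are at most $10\varepsilon/\gamma$. The vector
\[
z=\sqrt k\,\Bigl(\frac{\mathbf 1_Y}{\kappa}-\frac{\xi\,\mathbf 1_{Y^c}}{k-\kappa}\Bigr)
\]
satisfies $\|z\|_2^2\le5$, $Q^0z=z$, $Z^0z=5\gamma w$ and $\Pi Zz=T$. Using
$\Pi P^0=0$ and $(I-P)ZQ=0$, we find
\[
T-5\gamma\,\Pi Pw=\Pi(I-P)Z(Q^0-Q)z+\Pi(P-P^0)Ez .
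\]
Since $\|(I-P)Z\|_2=s_3(Z)$, the right-hand side has norm at most
$200\sqrt5\,\varepsilon^2/\gamma\le c_*\varepsilon/2$. The estimator
$\widehat T=5\gamma\,\Pi\widehat Pw$ therefore satisfies
\[
\|\widehat T-T\|_2\le5\gamma\|\widehat P-P\|_2+c_*\varepsilon/2 .
\]
For a single column the trace norm is the Euclidean norm. By hardness, some
$\theta\in\mathcal P(\varepsilon)$ has
$\|\widehat P-P\|_2\ge c_*\varepsilon/(10\gamma)$ with probability above $\delta$.
\end{proof}

\section{Discussion and Limitations}

The rate reflects a balance between bias and noise. A correction of degree $J$
divides the bias by $\sqrt J$ and multiplies the noise by $e^{CJ}$. Averaging
over classes reduces only the noise, so it pays for a degree of order $\log k$.
The degree is also limited by $n$, because the mean of any function of a binomial
count is a polynomial of degree at most $n$. The gain over the plug-in is thus
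unbounded as $n$ and $k$ grow. For bounded $k$ and equal blocks, the plug-in is
optimal up to a constant.

The results have several limitations. They are worst-case statements over all
profiles, and faster rates may hold when all probabilities are far from zero. The
constants have not been optimized, and we make no claim about performance at
moderate sizes. The lower bound for $\ell>1$ is proved for equal blocks, and the
subspace lower bound for $r=2$. Finally, optimality refers to classes of equal
size and to the class-normalized operator.

\section{Conclusions and Future Work}

The bound \eqref{eq:source} can be replaced, without positivity or sample-size
assumptions, by a bound of order $R_1$ for a bias-corrected operator. No
estimator improves on this order uniformly. Natural next questions are the sharp
rates for strongly unbalanced classes and the effect of the correction on
classification in the latent space.

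\end{document}
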